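# CoverSelect: On the Diversity and Running Time Needed for Near-Optimal LLM Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Several inexpensive large language models (LLMs), with their answers combined, can often match an expensive one on classification queries. In their work on ThriftLLM, Huang et al. formalized the choice of such an ensemble under a budget as the Optimal Ensemble Selection (OES) problem. They gave an algorithm with an instance-dependent ratio and argued informally that the problem is hard. It has remained unclear how complicated a near-optimal ensemble must be, and how long it takes to find one.

For every fixed number $K$ of classes, we show that both questions are governed by the function $\exp(\Theta(\sqrt{\ln(1/\epsilon)}))$. It is the number of bits needed to describe an ensemble of any size to within $\epsilon$. When models can be called repeatedly, that many distinct models suffice for a $(1-\epsilon)$-optimal ensemble, and for $K\ge4$ that many can be necessary. Finally, a $(1-\epsilon)$-optimal solution of OES can be found deterministically, within the budget, in time $\exp(\exp(O(\sqrt{\ln(1/\epsilon)})))$ times a polynomial. Under the Exponential Time Hypothesis, this is optimal up to the constant in the inner exponent for every $K\ge2$.

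## 1 Introduction

LLMs differ widely in price and accuracy. A user with a fixed budget per query can call one strong model, or call several weaker ones and aggregate their responses. Huang et al. [1] model this choice with independent LLMs, each described by a cost and a success probability, and with maximum-likelihood aggregation. They show that the probability of a correct answer is monotone but not submodular. Their algorithm optimizes a submodular upper bound, so its guarantee depends on how tight that bound is on the given instance.

That upper bound summarizes an ensemble by a single number, and the Chernoff surrogate of Dean et al. [2] is in the same spirit. This leads to a basic question: *how much must one know about an ensemble in order to optimize it?* The answer limits every surrogate. As we show, it also determines how many different LLMs are worth combining and how fast they can be chosen.

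Earlier work suggests two possible answers. Discretizing the distribution of the evidence takes a power of $1/\epsilon$ parameters. Moment matching for sums with a common support takes a power of $\ln(1/\epsilon)$. The truth lies strictly between them, because the weights in a maximum-likelihood vote can have additive structure in about $\sqrt{\ln(1/\epsilon)}$ dimensions.

Our contributions, for each fixed $K\ge2$, are as follows.

- We show that the number of ensembles that differ pairwise by more than $\epsilon$ is $\exp(\exp(\Theta(\sqrt{\ln(1/\epsilon)})))$ (Section 3).
- We develop CoverSelect, a deterministic $(1-\epsilon)$-approximation for OES whose running time is a polynomial times a function of this form. We prove a matching lower bound under the Exponential Time Hypothesis (ETH) [3]. The dependence on $1/\epsilon$ is thus smaller than $\exp(\epsilon^{-c})$ for every $c>0$, yet cannot be quasi-polynomial (Sections 4.1 and 4.2).
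- When calls may be repeated, we show that $\exp(O(\sqrt{\ln(1/\epsilon)}))$ distinct models suffice, however many are on offer. For $K\ge4$ we prove a matching unconditional lower bound (Section 4.3).

All proofs are in Appendix A.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $K$, $L$, $n$ | numbers of classes, available models and input bits |
| $p_i$, $b_i$, $B$ | success probability, cost and budget |
| $\xi(S)$, $\xi_\pi(S)$ | correctness probability under the uniform prior and under a prior $\pi$ |
| $d(S,S')$, $\mathcal N(\epsilon)$ | distance between ensembles and its packing number |
| $v(S)$ | $\sum_{i\in S}(p_i-1/K)^2$ |

## 2 Preliminaries

The number $K\ge2$ is fixed, and implied constants may depend on it. We take $0<\epsilon<1/2$, and asymptotic statements refer to $\epsilon\to0$.

A model with success probability $p\in[0,1]$ returns the true class with probability $p$ and each other class with probability $(1-p)/(K-1)$. Its *belief factor* is $\beta=p(K-1)/(1-p)$. An *ensemble* $S$ is a finite multiset of models whose responses are independent given the true class. We write $S+S'$ for multiset union and $P_S(\phi\mid y)$ for the probability of observation $\phi$ when the true class is $y$.

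**Definition 1 (Correctness Probability).** For a prior $\pi$ on the classes, let
$$\xi_\pi(S)=\sum_\phi\max_y\pi_yP_S(\phi\mid y).$$
For the uniform prior we write $\xi(S)$.

Thus $\xi(S)\ge1/K$ is the accuracy of maximum-likelihood aggregation. Huang et al. assign a heuristic belief to a class that receives no vote, whereas we use its exact likelihood. The two rules have the same accuracy when all $p_i\ge1/K$, which holds in all our hard instances.

**Definition 2 (Optimal Ensemble Selection [1]).** Given $L$ models with rational success probabilities $p_i$ and costs $b_i>0$, and a budget $B$, find a subset $S^\circ$ that maximizes $\xi(S)$ subject to $c(S):=\sum_{i\in S}b_i\le B$.

Two equally accurate ensembles need not be interchangeable, since other models change the prior under which they operate. We therefore compare ensembles under all priors.

**Definition 3 (Ensemble Distance).** Let $d(S,S')=\max_\pi|\xi_\pi(S)-\xi_\pi(S')|$. Let $\mathcal N(\epsilon)$ be the largest size of a family of ensembles with pairwise distances greater than $\epsilon$. The sizes and success probabilities of these ensembles are unrestricted.

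**Fact 1.** The following hold for all ensembles and priors.

1. $\xi_\pi(S+S'')\ge\xi_\pi(S)$ and $d(S+S'',S'+S'')\le d(S,S')$.
2. Changing one success probability from $p$ to $p'$ moves an ensemble by distance at most $2|p-p'|$.
3. $1-\xi_\pi(S)\le K^2e^{-v(S)/2}$.
4. Both $\xi$ and $d$ can be computed deterministically to within $\gamma$ in time $\mathrm{poly}(n/\gamma)$.

## 3 Counting Ensembles

### 3.1 A Multiplicative Summary

We first reduce the distance to quantities that multiply over models. For $2\le k\le K$, $t\in\mathbb Z^k$ and a scale $\omega>0$, put
$$f_{k,t}(p)=\frac{\beta^{1/k}\sum_{x=1}^ke^{\mathrm i\omega t_x\ln\beta}+K-k}{K-1+\beta},\qquad f_{k,t}(S)=\prod_{i\in S}f_{k,t}(p_i).$$
The values at $p\in\{0,1\}$ are defined by continuity. All these numbers have modulus at most $1$.

**Lemma 1.** For each $\epsilon$ there are $\omega\le1$ and $1\le T\le\epsilon^{-O(1)}$ such that, for all $S$ and $S'$,
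$$d(S,S')\le\epsilon+(2T)^K\max_{k,t}|f_{k,t}(S)-f_{k,t}(S')|.$$
The maximum is over $2\le k\le K$ and $t\in\mathbb Z^k$ with $\sum_xt_x=0$ and $\|t\|_\infty\le T$.

### 3.2 Short Descriptions

This summary has polynomially many entries in $1/\epsilon$, but it is highly redundant. The next lemma is the main structural step.

**Lemma 2.** Fix $k$ and $\kappa>0$. Consider all finite sums $X=\sum_iX_i$ of independent, finitely supported random vectors in $\mathbb R^k$, where every atom of every $X_i$ has probability at least $\kappa$. For large $\lambda$, these sums can be divided into $\exp(\exp(O(\sqrt\lambda)))$ classes such that any two sums in one class satisfy
$$\left|\mathbb Ee^{2\pi\mathrm i\langle t,X\rangle}-\mathbb Ee^{2\pi\mathrm i\langle t,X'\rangle}\right|\le e^{-\lambda}\quad\text{for all }t\in\mathbb Z^k\text{ with }\|t\|_\infty\le e^\lambda.$$

The square root comes from a trade-off. After $N^{O(1)}$ exceptional summands are set aside, the others behave like small vectors in dimension $O(\lambda/\ln N)$. Their moments up to order $O(\lambda/\ln N)$ then determine the sum. There are $2^{O(\lambda/\ln N)}$ such moments, and the two costs balance at $\ln N=\sqrt\lambda$.

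### 3.3 Ensembles That Can Be Told Apart

All our lower bounds use one construction.

**Voters and anchors.** For a small $\delta>0$, a *voter* of positive integer weight $w$ is a model with $\beta=1+\delta w$. An *anchor* is a model with $\beta=2$. Let $\tau_1,\tau_2,\dots$ be independent, equal to $+1$ and to $-1$ with probability $1/K$ each, and to $0$ otherwise. For a multiset $A$ of voters, put $X_A=\sum_{i\in A}\tau_iw_i$.

**Lemma 3.** Suppose that $A$ has total weight at most $W$, where $W\ge1$ and $\delta W\le1/2$.

1. Together with two anchors, $A$ has correctness probability
$$\frac2{K+1}+\frac{(K-1)\delta}{(K+1)^2}\left(\mathbb E|X_A|+O(\delta W^2)\right).$$
With at most one anchor, it has correctness probability at most $2/(K+1)$.
2. If $|s|\le W+1$ and $\pi=(\frac12-\frac{\delta s}4,\frac12+\frac{\delta s}4,0,\dots,0)$, then $\xi_\pi(A)=\frac12+\frac\delta4\left(\mathbb E|X_A-s|+O(\delta W^2)\right)$.

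The characteristic function of $\tau_i$ is $\chi(\theta)=1-\frac2K(1-\cos\theta)$. For an integer $j$, the function $(1-\cos jt)/(1-\cos t)$ has mean $|j|$ over a period. Hence
$$\mathbb E|X_A|=\int_{-\pi}^{\pi}\frac{1-\prod_{i\in A}\chi(tw_i)}{2\pi(1-\cos t)}\,dt.\tag{1}$$
Put $\psi=-\ln\chi$. Some derivatives of $\psi$ vanish at $0$, but enough of them are large.

**Lemma 4.** There are positive constants $c,C,g$ such that $|\psi^{(k)}(\theta)|\le C^kk!$ for $|\theta|\le c$ and $k\ge1$, and such that any $g$ consecutive positive integers include a $k$ with $|\psi^{(k)}(0)|\ge c^kk!$. We call such a $k$ *regular*.

**Weights on a cube.** Let $r$ be large, and put $Q=2^{\alpha r}$ and $R=Q^3$, where $\alpha$ is a sufficiently large integer constant. The constants in $e^{\pm O(r)}$ will not depend on $\alpha$, while those in $e^{\pm O(r^2)}$ may. Let $\sigma=2$ if $K=2$, and $\sigma=1$ otherwise. For nonempty $J\subseteq\{0,\dots,r-1\}$, define
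$$w_J=\sigma\sum_{j\in J}R^j,\qquad\psi_J(t)=\psi(tw_J).$$
The *filter* consists of $Q^2$ voters of weight $R^j$ for each $0\le j<r$. Its characteristic function is $\Phi(t)=\prod_j\chi(R^jt)^{Q^2}\ge0$.

Let $\theta_j(t)\in(-\pi,\pi]$ be the residue of $\sigma R^jt$ modulo $2\pi$, and let
$$\mathcal G=\{t\in[-\pi,\pi]:|\theta_j(t)|\le Q^{-1/2}\text{ for all }j\}.$$
The formula for $\chi$ gives
$$|\chi(R^jt)|\le e^{-\Omega(\theta_j^2)}\ \text{ for all }t,\qquad|\chi(R^jt)|\ge e^{-O(\theta_j^2)}\ \text{ on }\mathcal G.\tag{2}$$
On $\mathcal G$ we also have
$$0\le\psi_J=\psi\Big(\sum_{j\in J}\theta_j\Big)=O(r^2/Q)\le2^{-r}.\tag{3}$$

For a vector $z=(z_J)$, define $u_z=\sum_Jz_J\psi_J$. For nonempty $U$, define the *moment* $M_U(z)=\sum_{J\supseteq U}z_J$. The filter makes each of these $2^r-1$ moments visible at precision $e^{-O(r^2)}$.

**Lemma 5.** Suppose that $|M_U(z)|\ge1$ and $\|z\|_1\le4^r|M_U(z)|$. Let $k$ be the least regular integer with $k\ge|U|$. Then, on a subset of $\mathcal G$ of measure at least $e^{-O(r)}Q^{-r}$,
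$$|t|=O(1/Q),\qquad\Phi(t)\ge e^{-O(r)},\qquad|u_z(t)|\ge e^{-O(r)}k!\,Q^{-k}.$$
Every nonzero integer vector $z$ satisfies the hypothesis for some $U$.

**Theorem 1.** For every fixed $K\ge2$,
$$\ln\mathcal N(\epsilon)=\exp\left(\Theta\big(\sqrt{\ln(1/\epsilon)}\big)\right).$$

## 4 Near-Optimal LLM Selection

### 4.1 Problem Complexity

**Theorem 2.** Fix $K\ge2$. Under ETH there is $c>0$ such that no algorithm finds a $(1-\epsilon)$-approximate solution of OES in time $n^{O(\exp(c\sqrt{\ln(1/\epsilon)}))}$. Moreover, no algorithm does so in time quasi-polynomial in $n/\epsilon$, unless all of NP has quasi-polynomial algorithms.

The reduction uses convexity. After filtering, $\mathbb E|X_A|$ is essentially a concave function of the numbers of selected voters. We set the prices equal to its gradient at the point where half of the voters of each type are selected. A selection then gets full value for its cost only if its moments agree with those of that point. We encode an NP-complete problem of size $2^{\Theta(r)}$ in these moment equations.

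### 4.2 The CoverSelect Algorithm

By Theorem 1, a dynamic program needs to keep few partial ensembles. However, merging nearby ensembles after each of the $L$ models would accumulate $L$ errors. We avoid this by first arranging the models in $\epsilon^{-O(1)}$ groups. Put $V=\lceil2\ln(K^2/\epsilon)\rceil$.

**Lemma 6.** There is an integer constant $C\ge1$ with the following property. Put $\eta=\epsilon^C$, and call a model *weak* if $|p-1/K|\le\eta$. If $S$ and $S'$ consist of weak models, $v(S),v(S')\le V+2$ and $|v(S)-v(S')|\le2\eta$, then $d(S,S')\le\epsilon$.

**Menus.** Let $n_0=\lceil(V+1)/\eta^2\rceil$. Group the models that are not weak by the value of $\lfloor p_in_0/\epsilon\rfloor$. The *menu* of such a group contains the set of its $j$ cheapest models, for every possible $0\le j\le n_0$.

The weak models form one more group. Define $\tilde v$ like $v$, with each term rounded down to a multiple of $\eta/L$. For each integer $0\le j\le(V+1)/\eta$, the menu contains a cheapest weak set with $j\eta\le\tilde v<(j+1)\eta$, if one exists. The standard knapsack dynamic program finds these sets in time $\mathrm{poly}(n/\epsilon)$.

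> **Algorithm 1: CoverSelect**
>
> **Input:** success probabilities, costs, budget $B$, parameter $\epsilon$.
> **Output:** a subset of cost at most $B$.
>
> 1. Build the menus $\mathcal M_1,\dots,\mathcal M_G$. Set $\gamma\gets\epsilon/G$ and $\mathcal A\gets\{\emptyset\}$.
> 2. For $j=1,\dots,G$:
>    - Form all sets $S\cup S'$ of cost at most $B$ with $S\in\mathcal A$ and $S'\in\mathcal M_j$.
>    - Scan them in order of non-decreasing cost. Keep a set if its distance to every set kept so far, estimated to within $\gamma$, exceeds $2\gamma$.
>    - Let $\mathcal A$ be the family of kept sets.
> 3. Estimate $\xi$ on $\mathcal A$ to within $\epsilon$, and return a set with the largest estimate.

**Theorem 3.** Fix $K\ge2$. With parameter $\epsilon/(9K)$, CoverSelect returns a set $S$ with $c(S)\le B$ and $\xi(S)\ge(1-\epsilon)\xi(S^\circ)$. It is deterministic and runs in time
$$\exp\left(\exp\big(O(\sqrt{\ln(1/\epsilon)})\big)\right)\cdot\mathrm{poly}(n).$$

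### 4.3 Extension to Repeated Calls

Suppose now that a model may be called any number of times, as in [2]. Each call is paid for and yields an independent response. Solutions are then multisets, and one might expect repeated calls to a few cost-effective models to be nearly optimal. The next theorem says how few.

**Theorem 4.** Fix $K\ge2$ and allow repeated calls, with arbitrary positive real costs.

1. Every instance has a $(1-\epsilon)$-optimal solution that uses at most $\exp(O(\sqrt{\ln(1/\epsilon)}))$ distinct models.
2. If $K\ge4$, then for every small $\epsilon$ there is an instance in which every $(1-\epsilon)$-optimal solution uses at least $\exp(\Omega(\sqrt{\ln(1/\epsilon)}))$ distinct models.

The proof of the second part uses $\chi\ge0$, which fails for $K=2,3$.

## 5 Related Work

**LLM Ensembles.** The model and the problem are due to Huang et al. [1]. Dean et al. [2] minimize the cost of repeated calls subject to an error constraint for each class, allowing general response distributions. They prove NP-hardness by a reduction from set cover. They also give an approximation scheme for a Chernoff surrogate that becomes tight as the allowed error tends to zero. Li et al. [4] show that two models are asymptotically optimal for sequential binary classification under an expected-cost objective, although exact optimality can require every model. The approximation results of [2, 4] concern the limit of high reliability. Ours hold uniformly over all pools of models and all budgets. Correlated errors, which we do not treat, are studied in [5].

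**Jury Selection.** The optimal weights for independent binary voters go back to Nitzan and Paroush [6]. Budgeted selection was studied by Cao et al. [7] for majority voting and by Zheng et al. [8] for Bayesian voting. Both papers give hardness results for exact computation and select juries heuristically.

**Covers and Stochastic Optimization.** The general schemes for expected utility maximization in [9, 10] take time exponential in a power of $1/\epsilon$. For sums of Bernoulli variables, Daskalakis and Papadimitriou [11] obtain quasi-polynomial covers by moment matching. Diakonikolas, Kane and Stewart [12] build covers by expanding the logarithm of the Fourier transform, as we do. De [13] uses moment matching to obtain quasi-polynomial schemes for stochastic knapsack with a common support of constant size. In OES each model has its own weight, so there is no common support. Theorems 1 and 2 show that quasi-polynomial bounds then fail.

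**Borrowed Techniques.** Level sets of characteristic functions and dissociated sets are standard in Littlewood–Offord theory [14, 15]. Trimming the states of a dynamic program is classical [16]. The exchange step for Theorem 4 adapts an argument of Eisenbrand and Shmonin [17]. Gandikota, Ghazi and Grigorescu [18] prove hardness for a univariate moment version of subset sum. Our reduction instead uses moments on a cube, with a cover-free family built in the manner of Kautz and Singleton [19].

## 6 Conclusion

For a fixed number of classes, we have determined the description length of an ensemble and, under ETH, the time needed to approximate OES, each up to the constant multiplying $\sqrt{\ln(1/\epsilon)}$. The same function gives the number of distinct models needed when calls can be repeated, although we have not proved that lower bound for $K=2,3$. The results are worst-case and the constants are large, so we make no claim about practical running time.

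## A Appendix: Proofs

**Proof of Fact 1.** (1) A sum of maxima is at least the maximum of the sums, which gives monotonicity. Next, $\xi_\pi(S+S'')$ is the expectation of $\xi_{\pi'}(S)$, where $\pi'$ is the posterior after observing $S''$. The law of $\pi'$ does not depend on $S$, which gives the second claim.

(2) For a single model, each conditional response distribution changes by $2|p-p'|$ in $\ell_1$. Now apply (1).

(3) We have $1-\xi_\pi(S)\le\sum_{y<y'}\sum_\phi\sqrt{P_S(\phi\mid y)P_S(\phi\mid y')}$. The inner sum factors over models. Each factor is at most $\sqrt{1-\Delta^2}\le e^{-\Delta^2/2}$, where $\Delta=|Kp-1|/(K-1)\ge|p-1/K|$ is the total variation distance between the two response distributions.

(4) Round every nonzero single-model likelihood down to a power of $1+\gamma/|S|$. A dynamic program counts the observations having each $K$-tuple of total exponents, with $\infty$ standing for likelihood zero. This gives $\xi_\pi(S)$ to within $\gamma$ in polynomial time. Since $\xi_\pi$ is $1$-Lipschitz in $\pi$ for the $\ell_1$ norm, a grid of $\gamma^{-O(1)}$ priors suffices to estimate $d$. ∎

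**Proof of Lemma 1.** Expand $\xi_\pi(S)$ using
$$\max_ya_y=\sum_{\emptyset\ne Y\subseteq[K]}(-1)^{|Y|+1}\min_{y\in Y}a_y.$$
The terms with $|Y|=1$ do not depend on $S$. For any other term, relabel the classes so that $Y=[k]$.

Let $\nu(\phi)=\prod_{y\le k}P_S(\phi\mid y)^{1/k}$, a measure of total mass at most $1$. Where $\nu(\phi)>0$, put $\ell_y(\phi)=\ln(P_S(\phi\mid y)/\nu(\phi))$, so that $\sum_{y\le k}\ell_y=0$. Up to sign, the term equals $\sum_\phi\nu(\phi)h(\ell(\phi))$, where
$$h(\ell)=\min\{1,\min_{y\le k}\pi_ye^{\ell_y}\}.$$
The function $h:\mathbb R^k\to[0,1]$ is $1$-Lipschitz for the sup norm.

Put $\epsilon'=\epsilon/2^{K+2}$ and $s=\ln(K/\epsilon')$. Since $\sum_\phi\nu e^{\ell_y}\le1$, we have $\nu\{\ell_y>s\}\le e^{-s}$. Hence $\|\ell\|_\infty\le ks$ outside a set of mass at most $\epsilon'$.

Multiply $h$ by a $1$-Lipschitz cutoff that equals $1$ for $\|\ell\|_\infty\le ks$ and $0$ for $\|\ell\|_\infty\ge ks+1$. Extend the product with period $P=4K^2s/k$ in each coordinate. Its Fejér mean of some order $T'\le\epsilon^{-O(1)}$ approximates it uniformly to within $\epsilon'$, takes values in $[0,1]$, and has coefficients $|c_q|\le1$. So the term is within $2\epsilon'$ of
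$$\sum_{\|q\|_\infty\le T'}c_q\sum_\phi\nu(\phi)e^{2\pi\mathrm i\langle q,\ell(\phi)\rangle/P},$$
where the $c_q$ do not depend on $S$.

The inner sum factors over models. For one model, a response $x\le k$ has $\nu=\beta^{1/k}/(K-1+\beta)$ and $\ell_y=(\mathbf 1[y=x]-1/k)\ln\beta$. A response $x>k$ has $\nu=1/(K-1+\beta)$ and $\ell=0$. The inner sum is therefore $f_{k,t}(S)$, with $t_x=kq_x-\sum_yq_y$ and $\omega=\pi/(2K^2s)$. Take $T=2KT'$ and sum over $Y$. ∎

**Proof of Lemma 2.** We assign to each sum a record of $e^{O(\sqrt\lambda)}$ bits. The classes will be the sets of sums with equal records.

Let $X_i$ take the values $x_i+v_{ia}$ with probabilities $\nu_{ia}\ge\kappa$, where $v_{i0}=0$. Write $F(t)=\mathbb Ee^{2\pi\mathrm i\langle t,X\rangle}$ and
$$\rho(t)=\sum_{i,a}\operatorname{dist}(\langle t,v_{ia}\rangle,\mathbb Z)^2.$$
The squared modulus of the $i$-th factor of $F$ is
$$1-\sum_{a,b}\nu_{ia}\nu_{ib}\left(1-\cos2\pi\langle t,v_{ia}-v_{ib}\rangle\right).$$
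Keep only the terms with $a=0$ or $b=0$, and use $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$. This gives $|F(t)|\le e^{-8\kappa^2\rho(t)}$.

Call $t\in\mathbb Z^k$ *large* if $\|t\|_\infty\le e^\lambda$ and $|F(t)|\ge e^{-2\lambda}$. Every large $t$ has $\rho(t)=O(\lambda)$.

*Step 1: generators.* Choose a maximal family $s_1,\dots,s_h$ of large frequencies whose subset sums are distinct. Then $2^h\le(2he^\lambda+1)^k$, so $h=O(\lambda)$. By maximality, every large $t$ equals $\sum_je_js_j$ for some $\mathbf e\in\{0,\pm1\}^h$. Record $s_1,\dots,s_h$.

*Step 2: exceptional summands.* Put $N=\lceil e^{\sqrt\lambda}\rceil$ and $\zeta=1/(16N(h+1))$. Call $i$ *exceptional* if $\operatorname{dist}(\langle s_j,v_{ia}\rangle,\mathbb Z)>\zeta$ for some $j$ and $a$, and *ordinary* otherwise. Since $\sum_j\rho(s_j)=O(\lambda^2)$, there are $O(\lambda^2/\zeta^2)=e^{O(\sqrt\lambda)}$ exceptional summands. Record their probabilities, and their atoms modulo $\mathbb Z^k$, to accuracy $e^{-4\lambda}$. This determines the product of their factors to within $e^{-2\lambda}$ at all frequencies under consideration.

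*Step 3: a small subspace.* For ordinary $i$, choose $u_{ia}\in[-\zeta,\zeta]^h$ whose $j$-th coordinate is congruent to $\langle s_j,v_{ia}\rangle$ modulo $1$. Call $q\in\mathbb Z^h$ a *short relation* if $\|q\|_\infty<N$ and $\sum_jq_js_j=0$. Let $E\subseteq\mathbb R^h$ be the orthogonal complement of the short relations. It is determined by the record.

For a short relation $q$, the number $\langle q,u_{ia}\rangle$ is an integer of absolute value at most $hN\zeta<1$. Hence every $u_{ia}$ lies in $E$.

Let $r=\dim E$, and choose a set $J$ of $r$ coordinates such that $E$ projects onto $\mathbb R^J$. No nonzero short relation is supported on $J$. So the $N^r$ sums $\sum_{j\in J}q_js_j$ with $0\le q_j<N$ are distinct, and
$$N^r\le(2hNe^\lambda+1)^k.$$
It follows that $r=O(\sqrt\lambda)$.

*Step 4: expansion.* Let $t=\sum_je_js_j$ for any $\mathbf e\in\{0,\pm1\}^h$. The factor of an ordinary summand is $e^{2\pi\mathrm i\langle t,x_i\rangle}e^{g_i(1)}$, where
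$$g_i(z)=\ln\sum_a\nu_{ia}e^{2\pi\mathrm iz\langle\mathbf e,u_{ia}\rangle}.$$
Put $m_i=16\max_a|\langle\mathbf e,u_{ia}\rangle|\le1/N$. By Cauchy–Schwarz,
$$\sum_im_i^2\le256h\sum_j\rho(s_j)=O(\lambda^3).$$
For complex $|z|\le1/m_i$, the argument of the logarithm is within $e^{\pi/8}-1<1/2$ of $1$, so $|g_i(z)|\le1$. The $j$-th Taylor coefficient of $g_i$ therefore has modulus at most $m_i^j$.

Let $D=\lceil3\sqrt\lambda\rceil+1$, and sum the Taylor series at $z=1$ over the ordinary $i$.

- The terms of degree above $D$ total $O(\lambda^3N^{1-D})\le e^{-2\lambda}$ in modulus.
- The terms of degree $1$, together with the phases $e^{2\pi\mathrm i\langle t,x_i\rangle}$, give a factor $e^{2\pi\mathrm i\langle\mathbf e,b\rangle}$. Here $b\in\mathbb R^h$ does not depend on $\mathbf e$. Record $b$ modulo $1$ to accuracy $e^{-3\lambda}$.
- The terms of degrees $2$ to $D$ give a function $H(\mathbf e)$ bounded by $O(\lambda^3)$ on $\{0,\pm1\}^h$. Since $u_{ia}\in E$, it is a polynomial of degree at most $D$ in the orthogonal projection of $\mathbf e$ onto $E$.

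Such polynomials form a complex space that is determined by $E$ and has dimension at most $\binom{r+D}{D}=e^{O(\sqrt\lambda)}$. Give it the sup norm on $\{0,\pm1\}^h$. By the volume bound, its ball of radius $O(\lambda^3)$ has an $e^{-2\lambda}$-net of size $\exp(e^{O(\sqrt\lambda)})$. Fix such a net for each $E$, and record a net point nearest to $H$.

Finally, take two sums with the same record. If $t$ is not of the form $\sum_je_js_j$, both transforms have modulus below $e^{-2\lambda}$. Otherwise, the products of their ordinary factors have modulus at most $1$ and ratio $1+O(e^{-2\lambda})$, and Step 2 handles the other factors. In both cases the difference is $O(e^{-2\lambda})\le e^{-\lambda}$. ∎

**Proof of Lemma 3.** Let the voters' responses $x_i$ be independent and uniform on $[K]$, and put
$$\Lambda_y=K^{|A|}P_A(x\mid y)=\prod_{i\in A}\frac{1+\delta w_i\mathbf 1[x_i=y]}{1+\delta w_i/K}.$$
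Then $\mathbb E\Lambda_y=1$, $\Lambda_y=1+O(\delta W)$ and $\Lambda_y/\Lambda_{y'}\le e^{\delta W}<2$. With $\tau_i=\mathbf 1[x_i=1]-\mathbf 1[x_i=2]$, we have
$$\Lambda_1-\Lambda_2=\delta X_A+O(\delta^2W^2).$$

Since the ratios are below $2$, the voters can only break ties among the classes with the most anchor votes. One anchor therefore gives correctness probability $2/(K+1)$, and by monotonicity no anchor gives at most that.

Two anchors have $K$ agreeing and $K(K-1)$ disagreeing observations. The correctness probability is thus
$$\frac{4+2(K-1)\mathbb E\max(\Lambda_1,\Lambda_2)}{(K+1)^2}=\frac2{K+1}+\frac{K-1}{(K+1)^2}\mathbb E|\Lambda_1-\Lambda_2|.$$

For part 2, we have $\xi_\pi(A)=\frac12+\frac12\mathbb E|\pi_1\Lambda_1-\pi_2\Lambda_2|$ and $\pi_1\Lambda_1-\pi_2\Lambda_2=\frac\delta2(X_A-s)+O(\delta^2W^2)$. ∎

**Proof of Lemma 4.** The upper bound is Cauchy's estimate, since $\psi$ is analytic near $0$.

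The entire function $\chi$ has zeros, because cosine takes every complex value. Let $z_1,\dots,z_h$ be its zeros of least modulus $\rho>0$, with multiplicities $m_1,\dots,m_h$. Subtracting the corresponding poles from $\psi'=-\chi'/\chi$ gives
$$\frac{\psi^{(k)}(0)}{(k-1)!}=\sum_lm_lz_l^{-k}+O(\rho_1^{-k})\quad\text{for some }\rho_1>\rho.$$
The vector $(m_l(\rho/z_l)^k)_l$ has a positive norm that does not depend on $k$. A fixed invertible Vandermonde matrix maps it to the $h$ sums $\sum_lm_l(\rho/z_l)^{k+j}$ with $0\le j<h$. So one of these sums has modulus $\Omega(1)$. This proves the claim for all sufficiently large $k$, and enlarging $g$ covers the rest. ∎

**Proof of Lemma 5.** Let $\mathcal T$ be the set of points
$$t=\frac{2\pi}\sigma\Big(\sum_{j<r}d_jR^{-j-1}+yR^{-r}\Big),\qquad d_j\in\{0,\dots,R/Q-1\},\quad0\le y<1.$$
It has measure $2\pi Q^{-r}/\sigma$, and on it $0\le\theta_j<2\pi/Q$ for every $j$.

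Put $s_j=2\pi/(\sigma QR^j)$. Modulo $2\pi$, adding $s_j$ to $t$ leaves $\theta_i$ unchanged for $i>j$ and increases it by $2\pi R^{i-j}/Q$ for $i\le j$.

Since $k<|U|+g$, there is a list $j_1,\dots,j_k$ of elements of $U$ in which every element occurs between $1$ and $g$ times. For $t\in\mathcal T$, consider the $2^k$ points obtained by adding a subset of the shifts $s_{j_1},\dots,s_{j_k}$. Each of these points is $O(1/Q)$, and so are all its angles $\theta_i$. Hence no angle wraps around, the points lie in $\mathcal G$, and $\Phi\ge e^{-O(r)}$ there by (2).

The shift $s_j$ increases $\sum_{i\in J}\theta_i$ by $\frac{2\pi}Q(\mathbf 1[j\in J]+O(1/R))$. By the mean value theorem, the $k$-fold mixed difference of $\psi_J$ along the listed shifts is the product of these $k$ increments times $\psi^{(k)}(\zeta)$, for some $\zeta=O(r/Q)$. By Lemma 4 and the regularity of $k$, the ratio $\psi^{(k)}(\zeta)/\psi^{(k)}(0)$ is within $e^{O(r)}/Q$ of $1$. The product of the indicators is $\mathbf 1[U\subseteq J]$. Summing over $J$, the mixed difference of $u_z$ is
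$$\Big(\frac{2\pi}Q\Big)^k\psi^{(k)}(0)\left(M_U(z)+\mathrm{err}\right),\qquad|\mathrm{err}|\le\|z\|_1e^{O(r)}/Q.$$
For large $\alpha$, the error is at most $|M_U(z)|/2$. So $|u_z|\ge e^{-O(r)}k!\,Q^{-k}$ at one of the $2^k$ points. One subset of the shifts works for at least a $2^{-k}$ fraction of $\mathcal T$, which gives the required set.

For the last claim, use Möbius inversion:
$$z_J=\sum_{U\supseteq J}(-1)^{|U\setminus J|}M_U(z).\tag{4}$$
Choose $U$ to maximize $|M_U(z)|$. This maximum is a positive integer, and $\|z\|_1\le4^r|M_U(z)|$. ∎

**Proof of Theorem 1.** *Upper bound.* It suffices to divide all ensembles into $\exp(\exp(O(\sqrt{\ln(1/\epsilon)})))$ classes of diameter at most $\epsilon$. By Fact 1(3), those with $v(S)\ge2\ln(K^2/\epsilon)$ form one such class.

Write any other ensemble as $S_1+S_2$, where $S_2$ contains the models with $|\ln\beta|\le1$. Each model of $S_1$ contributes $\Omega(1)$ to $v$, so $|S_1|=O(\ln(1/\epsilon))$. By Fact 1(2), rounding the success probabilities divides the possible $S_1$ into $\exp(O(\ln^2(1/\epsilon)))$ classes of diameter at most $\epsilon/2$.

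For $S_2$, apply Lemma 1 with $\epsilon/4$. For each $k$,
$$f_{k,t}(S_2)=f_{k,0}(S_2)\,\mathbb Ee^{2\pi\mathrm i\langle t,\sum_iX_i\rangle}.$$
Here $X_i$ equals $\omega\ln\beta_i/(2\pi)$ times each of the $k$ unit vectors with probability proportional to $\beta_i^{1/k}$, and equals $0$ with probability proportional to $K-k$. Every atom has probability at least $1/(eK)$.

Take $\lambda=C\ln(1/\epsilon)$ with $C$ large. For each $k$, record the class given by Lemma 2, and record $f_{k,0}(S_2)\in[0,1]$ to accuracy $e^{-\lambda}$. Equal records imply distance at most $\epsilon/4+2(2T)^Ke^{-\lambda}\le\epsilon/2$. Fact 1(1) combines the two parts.

*Lower bound.* Consider the $2^{2^r-1}$ ensembles that consist of the filter and at most one further voter of each weight $w_J$. Their total weights are at most $W=e^{O(r^2)}$.

Take two of them, and apply Lemma 5 to the difference of their indicator vectors. By (3), at some $t$ the characteristic functions of their sums $X_A$ are $\Phi e^{-a}$ and $\Phi e^{-a'}$, with $a,a'\in[0,1]$, $|a-a'|\ge e^{-O(r^2)}$ and $\Phi\ge e^{-O(r)}$. Hence the two values of $\Pr[X_A=s]$ differ by at least $e^{-O(r^2)}$ for some integer $|s|\le W$.

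The second difference of $s\mapsto\mathbb E|X_A-s|$ is $2\Pr[X_A=s]$. So the two values of $\mathbb E|X_A-s|$ differ by at least $e^{-O(r^2)}$ for some $|s|\le W+1$. For a sufficiently small $\delta=e^{-O(r^2)}$, Lemma 3(2) shows that all pairwise distances are at least $e^{-O(r^2)}$. Take $r=\lfloor c\sqrt{\ln(1/\epsilon)}\rfloor$ with $c$ small. ∎

**Proof of Theorem 2.** We reduce from the following NP-complete problem [20]. Given triples of distinct elements of $[m]$, called *clauses*, decide whether some $y\in\{\pm1\}^m$ is non-constant on every clause. Under ETH, it cannot be solved in time $2^{O(m^a)}$ for some constant $a>0$.

*Step 1: a set system.* Let $\ell=\lceil\log_2m\rceil$. The fraction of words in $[64]^\ell$ that agree with a given word in at least $\ell/3$ positions is at most $2^\ell64^{-\ell/3}=2^{-\ell}$. So we can greedily choose $m$ words, any two of which agree in fewer than $\ell/3$ positions.

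Let $D$ be the least regular integer with $D\ge63\ell$. The ground set consists of the $64\ell$ pairs (position, symbol) and $D+1-63\ell$ extra elements. Number it $0,\dots,r-1$ so that $0$ is an extra element. Then $r=\ell+D+1=\Theta(\ln m)$.

Let $I_v$ be the complement of the $\ell$ pairs occurring in word $v$. Then $|I_v|=D+1$ and $0\in I_v$. If $v\notin\{a,b,c\}$, word $v$ differs from all of the words $a,b,c$ in some one position. Therefore $I_a\cap I_b\cap I_c\not\subseteq I_v$.

Call a nonempty subset of some $I_v$ a *face*. If $J=I_a\cap I_b\cap I_c$ for a clause $\{a,b,c\}$, put $n_J=1$. For every other face, put $n_J=|\{v:J\subseteq I_v\}|$. Then $\sum_Jn_J\le m2^{D+1}\le2^r$.

The OES instance contains two anchors, the filter, and $n_J$ *optional* voters of weight $w_J$ for each face $J$. A selection $x$ takes $x_J\in\{0,\dots,n_J\}$ of these. Put $z_J=2x_J-n_J$ on faces and $z_J=0$ elsewhere. Call $x$ *balanced* if $M_U(z)=0$ whenever $1\le|U|\le D$.

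The only faces of size above $D$ are the $I_v$, and $y_v:=M_{I_v}(z)=z_{I_v}\in\{\pm1\}$. By (4), $x$ is balanced exactly when
$$z_J=(-1)^{D+1-|J|}\sum_{v:\,I_v\supseteq J}y_v\quad\text{for all faces }J.\tag{5}$$
At a face that does not come from a clause, the right side is an allowed value of $z_J$ for every $y\in\{\pm1\}^m$. At the face of a clause, it is allowed exactly when $y_a+y_b+y_c=\pm1$. So a balanced selection exists if and only if the input is satisfiable.

*Step 2: prices.* On $\mathcal G$, define
$$\Psi=\tfrac12\sum_Jn_J\psi_J,\qquad d\mu=\frac{\Phi e^{-\Psi}\,dt}{2\pi(1-\cos t)},\qquad b_J=\int_{\mathcal G}\psi_J\,d\mu.$$
Put $c(x)=\sum_Jb_Jx_J$ and $u=u_z/2=\sum_Jx_J\psi_J-\Psi$. By (3), $0\le\Psi\le1$ and $|u|\le1$. The *defect*
$$\Delta(x)=\int_{\mathcal G}(e^{-u}-1+u)\,d\mu$$
therefore lies between $\frac13\int u^2d\mu$ and $\int u^2d\mu$. These integrals converge because each $\psi_J$ vanishes to second order at $t=0$.

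Let $X_x$ be the sum $X_A$ over the filter and the selected voters. On $\mathcal G$, its characteristic function is $\Phi e^{-\Psi}e^{-u}$. Outside $\mathcal G$, that function has modulus at most $e^{-\Omega(Q)}$ by (2), and $|t|\ge e^{-O(r^2)}$. So (1) gives
$$\mathbb E|X_x|=C_0+c(x)-\Delta(x)\pm e^{-\Omega(Q)},\tag{6}$$
where $C_0$ does not depend on $x$.

*Step 3: the gap.* Put $\Gamma=(D!)^2Q^{-2D-r}$, so that $\Gamma\ge Q^{-3r}$.

Suppose that $x$ is not balanced. Then Lemma 5 applies with some $|U|\le D$, and $k\le D$ because $D$ is regular. We have $k!\,Q^{-k}\ge D!\,Q^{-D}$. On the set given by the lemma, $\mu$ has density at least $e^{-O(r)}Q^2$. Hence
$$\Delta(x)\ge e^{-O(r)}Q^2\Gamma.\tag{7}$$

Suppose instead that $x$ is balanced. By (5) and $\psi(0)=0$,
$$u_z=\sum_vy_v\sum_{J\subseteq I_v}(-1)^{|I_v\setminus J|}\psi\Big(\sum_{j\in J}\theta_j\Big).$$
The inner sum is a mixed difference of order $D+1$. By Lemma 4, its modulus on $\mathcal G$ is at most $C^{D+1}(D+1)!\prod_{j\in I_v}|\theta_j|$.

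Every $I_v$ contains $0$, and $\theta_0^2=O(1-\cos t)$ cancels the denominator of $\mu$. For the other indices, use $\theta_j^2=O(1-\cos\sigma R^jt)$. With Cauchy–Schwarz over $v$, this gives
$$\Delta(x)\le e^{O(r)}(D!)^2\max_v\int_{-\pi}^\pi\Phi(t)\prod_{j\in I_v\setminus\{0\}}(1-\cos\sigma R^jt)\,dt.$$

The integrand has the form $\prod_{j<r}h_j(R^jt)$, where each $h_j$ is a trigonometric polynomial of degree at most $Q^2+2<R$. The equation $\sum_jq_jR^j=0$ has no nonzero integer solution with all $|q_j|<R$. So the mean of the product is the product of the means. By (2), the mean of $h_j$ is $O(Q^{-3})$ for the $D$ indices in $I_v\setminus\{0\}$, and $O(Q^{-1})$ for the others. Therefore
$$\Delta(x)\le e^{O(r)}\Gamma.\tag{8}$$

The constants in (7) and (8) do not depend on $\alpha$. For large $\alpha$, balanced selections thus have defect at most $Q\Gamma$, and all others have defect at least $10Q\Gamma$.

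*Step 4: the reduction.* Put $\gamma=2^{-r}Q^{-3r}$. Replace each $b_J$ by a positive multiple of $\gamma$ within $2\gamma$ of it. This changes each $c(x)$ by at most $2\Gamma$. The set $\mathcal G$ is a union of $e^{O(r^2)}$ explicit intervals, on which the integrand defining $b_J$ and its derivative are bounded by $e^{O(r^2)}$. So Riemann sums give the rounded prices in time $e^{O(r^2)}$.

Give the anchors and the filter equal positive costs that total $\gamma/2$. We use only budgets of the form $(j+\frac12)\gamma$ with $j\ge0$ an integer. These models can then be added to any feasible set, and by monotonicity we assume that they are present.

Choose rational $\delta,\epsilon=e^{-\Theta(r^2)}$ so small that the term $O(\delta W^2)$ in Lemma 3 is at most $\Gamma$, and $\epsilon\le(K-1)\delta\Gamma/(K+1)^2$. Run the assumed approximation algorithm on each of the $e^{O(r^2)}$ budgets up to the total cost. Accept if some returned selection is balanced.

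An unsatisfiable input is never accepted. Suppose that $x^\circ$ is balanced, and let $x$ be returned for the budget that $x^\circ$ exactly uses. Then $c(x)\le c(x^\circ)+4\Gamma$, and Lemma 3 gives $\mathbb E|X_x|\ge\mathbb E|X_{x^\circ}|-3\Gamma$. By (6),
$$\Delta(x)\le\Delta(x^\circ)+8\Gamma<10Q\Gamma.$$
So $x$ is balanced and the input is accepted.

The instances have length $n=m^{O(1)}$, and $\ln(1/\epsilon)=O(\ln^2m)$. The number of calls and the remaining work are $\exp(O(\ln^2m))$. An algorithm with the first running time in the theorem would thus decide the input in time $\exp(m^{O(c)})$, which contradicts ETH for small $c$. An algorithm with the second would decide it in quasi-polynomial time. ∎

**Proof of Lemma 6.** Apply Lemma 1 with $\epsilon/2$, and regard $f_{k,t}$ as a function of $a=p-1/K$. On a complex disc $|a|\le c/T$, it is analytic and within $1/2$ of $1$.

As functions of $\ln\beta$, its numerator and denominator both have value $K$ and derivative $1$ at $0$, because $\sum_xt_x=0$. So $\ln f_{k,t}$ vanishes to second order at $a=0$, and Cauchy's estimate gives
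$$\ln f_{k,t}=c_{k,t}a^2+O(T^3|a|^3),\qquad|c_{k,t}|=O(T^2).$$
Summing over models and using $|f_{k,t}|\le1$, we obtain $|f_{k,t}(S)-f_{k,t}(S')|=O(T^3V\eta)$. For large $C$, this is at most $\epsilon/(2(2T)^K)$. ∎

**Proof of Theorem 3.** We analyze the algorithm with parameter $\epsilon$, and first modify $S^\circ$ without increasing its cost.

- If $v(S^\circ)>V+1$, delete models until $v$ lies in $[V,V+1]$. By Fact 1(3), this loses at most $\epsilon$. In either case, at most $n_0$ remaining models are not weak.
- In each group of models that are not weak, replace those used by the same number of cheapest ones. By Fact 1(2), this loses at most $2\epsilon$ in total.
- Replace the weak part by the menu entry for its interval of $\tilde v$. Both sets have $v\in[j\eta,(j+2)\eta)$ for the same $j$. By Lemma 6, this loses at most $\epsilon$.

We obtain entries $S_j\in\mathcal M_j$ whose union is feasible and has correctness probability at least $\xi(S^\circ)-4\epsilon$.

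Every discarded set is within $3\gamma$ of a kept set that costs no more. By induction and Fact 1(1), after round $j$ the family $\mathcal A$ contains a set that is within $3j\gamma$ of $S_1\cup\dots\cup S_j$ and costs no more than this union. The last step loses at most $2\epsilon$. The total loss is at most $9\epsilon\le9K\epsilon\,\xi(S^\circ)$, and rescaling $\epsilon$ gives the stated ratio.

Kept sets have pairwise distances greater than $\gamma$, so $|\mathcal A|\le\mathcal N(\gamma)$. There are $\epsilon^{-O(1)}$ menus, each of size $\epsilon^{-O(1)}$. The running time is therefore $\mathcal N(\gamma)^2\mathrm{poly}(n/\epsilon)$, where $\ln(1/\gamma)=O(\ln(1/\epsilon))$. Theorem 1 completes the proof. ∎

**Proof of Theorem 4.** *Part 1.* Truncate an optimal multiset as in the previous proof, so that $v\le V+1$. Let $S_0$ be its weak part. If $v(S_0)=0$, delete it. Otherwise, choose a model in $S_0$ that maximizes $a^2/b$, where $a=p-1/K$, and replace $S_0$ by $\lfloor v(S_0)/a^2\rfloor$ calls to that model. The cost does not increase, and by Lemma 6 the loss is at most $\epsilon$.

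At most $n_0$ calls are not weak. Put $\gamma=\epsilon/n_0^2$ and $s=\lfloor\log_2\mathcal N(\gamma)\rfloor+1$. Suppose that these calls use at least $2s$ distinct models. Since $\binom{2s}s\ge2^s>\mathcal N(\gamma)$, two different $s$-element sets $A,A'$ of these models satisfy $d(A,A')\le\gamma$. Name them so that $c(A')\le c(A)$.

As long as the ensemble contains a copy of $A$, replace that copy by $A'$. Each exchange preserves the number of calls, introduces no new model, does not increase the cost, and loses at most $\gamma$. Within $n_0$ exchanges, some model of $A\setminus A'$ disappears.

Repeat this procedure until fewer than $2s$ such models remain. It takes at most $n_0^2$ exchanges in all. The final solution uses at most $2s$ distinct models and has lost at most $3\epsilon$. Rescale $\epsilon$ and apply Theorem 1.

*Part 2.* For $K\ge4$ we have $\sigma=1$ and $\chi\ge0$. So every $\psi_J$ is nonnegative on all of $[-\pi,\pi]$ and finite almost everywhere.

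The available models are one anchor and one voter of each weight $w_J$. Let $x^*$ be the vector of call counts that consists of the filter and one further call to every voter. For any vector $x$ of call counts, write $X_x$ for the corresponding sum. Define
$$F^*(t)=\prod_J\chi(tw_J)^{x_J^*},\qquad d\mu=\frac{F^*\,dt}{2\pi(1-\cos t)},\qquad b_J=\int_{-\pi}^\pi\psi_J\,d\mu,$$
and put $B^*=\sum_Jb_Jx_J^*$.

The inequality $-F^*\ln F^*\le1-F^*$ and (1) give $B^*\le\mathbb E|X_{x^*}|\le e^{O(r^2)}$. By (3), $\mu$ has density at least $e^{-O(r)}$ on the sets supplied by Lemma 5. Applying that lemma to a unit vector gives $b_J\ge e^{-O(r^2)}$.

Give the anchor cost $2B^*$, and set the budget to $5B^*$. Every feasible solution then has at most two anchor calls, and its voters have total weight at most $W=e^{O(r^2)}$.

A solution with two anchor calls has voter counts $x$ with $c(x)\le B^*$. Put $u=u_{x-x^*}$. By (1),
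$$\mathbb E|X_x|-\mathbb E|X_{x^*}|=\int(1-e^{-u})\,d\mu=c(x)-B^*-\int(e^{-u}-1+u)\,d\mu.$$
For all real $u$, we have $e^{-u}-1+u\ge\min(u^2,1)/3$. If $x\ne x^*$, Lemma 5 therefore gives
$$\mathbb E|X_x|\le\mathbb E|X_{x^*}|-e^{-O(r^2)}.$$

Choose $\delta=e^{-O(r^2)}$ so that the error terms in Lemma 3 are much smaller than this gap. Then $x^*$ with two anchor calls beats every other solution with two anchor calls by at least $e^{-O(r^2)}$. By Jensen's inequality, $\mathbb E|X_{x^*}|\ge2/K$. So by Lemma 3 it also beats every solution with fewer anchor calls by at least $e^{-O(r^2)}$.

For $r=\lfloor c\sqrt{\ln(1/\epsilon)}\rfloor$ with $c$ small, this is the only $(1-\epsilon)$-optimal solution. It uses $2^r$ distinct models. ∎
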